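\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Cand}{\mathcal{C}}
\newcommand{\Grid}{\mathcal{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\KL}{KL}

\title{Minimax Optimal Kernel Feature Selection via\\ Leave-One-Out Conditional Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

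\begin{document}
\maketitle

\begin{abstract}
Chen, Stern, Wainwright and Jordan showed that minimizing the trace of the empirical conditional covariance operator selects an optimal feature subset as the sample size grows. We determine how large the gap between optimal and suboptimal subsets must be for selection to succeed at a given sample size, dimension and confidence level. The upper and lower bounds match up to constants for every bounded continuous characteristic kernel, with no restriction on the law of the covariates. In the sparse model, the original criterion is suboptimal for every such kernel and every choice of regularization, while a leave-one-out correction is minimax optimal. For the Gaussian kernel on $\R^d$, the correction lowers the required gap from $n^{-1/2}$ to $n^{-2/3}$.
\end{abstract}

\section{Introduction}

Supervised feature selection asks for a small set of covariates that retains as much predictive power as possible. Kernels allow this question to be posed without a parametric model. In conditional covariance minimization (CCM), introduced by \citet{chen} on the basis of kernel dimension reduction~\cite{fbj}, each subset is scored by the trace of a regularized conditional covariance operator. The main theorem of~\cite{chen} (Theorem 5 there) concerns a fixed distribution in a fixed dimension. It states that if the regularization satisfies $\eps_n\to0$ and $n\eps_n\to\infty$, then the best-scoring subset is optimal with probability tending to one. It gives no sample size at which this happens.

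Related theory is of two kinds. The first gives sufficient conditions for particular methods. \citet{park} adapted the conditional covariance criterion to compositional data. \citet{taming} showed that stationary points of a continuous relaxation with $\ell_1$ kernels recover main effects and hierarchical interactions when $n\gg\log d$, and \citet{compositional} studied the population landscape of such relaxations. Forward selection with nearest-neighbor measures of dependence is also consistent in high dimensions~\cite{foci,kpc}. The second kind gives minimax rates in particular models. \citet{gao} treated Gaussian linear models with dependent covariates. Closest to our work, \citet{cd} obtained tight consistency conditions and separation rates for Sobolev-type classes in Gaussian white noise, with extensions to regression under a known design density. Their method thresholds quadratic functionals of Fourier coefficients. We know of no earlier result that identifies the optimal rate for a general kernel, or that attains it under an unknown and unrestricted design.

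In this paper, we replace the consistency theorem of~\cite{chen} by matching finite-sample bounds. Suppose that $m$ of $d$ features are to be selected with error probability $\delta$, and that the regression function depends on $m$ features and lies in the unit ball of the kernel space. Write $\ell\asymp m\log(ed/m)+\log(1/\delta)$, and let $N(\eps)$ be the maximum effective dimension of the kernel. We show that the gap in prediction error needed by CCM is of order
\[
\eps+\frac{N(\eps)}{n}+\frac{\ell}{n},
\]
whereas the gap needed by the best possible selector is of order
\[
\inf_{\eps>0}\Big\{\eps+\frac{\sqrt{N(\eps)\,\ell}}{n}\Big\}+\frac{\ell}{n}.
\]
The second rate is attained by a leverage correction of CCM. The covariates may be dependent, discrete or singular, and the noise may be heteroscedastic. We also find the optimal rate without sparsity and, for Gaussian and Laplace kernels on $\R^d$, the optimal excess error when $m$ grows.

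\section{Formulating the selection problem}

Let $\I$ be an interval containing $[0,1]$, possibly all of $\R$. We observe $n\ge10$ independent copies $(x_i,y_i)$ of a pair $(X,Y)\in\I^d\times\R$ with law $P$. The candidate family $\Cand$ consists of the subsets of $[d]$ of size at most $m$. All results and proofs also apply to the subsets of size exactly $m$. For $T\in\Cand$, we view $X_T$ as a point of $\I^m$, padding with zeros if necessary.

\subsection{From a prediction perspective}

For $T\subseteq[d]$, put
\[
g_T=\E[Y\mid X_T],\qquad \xi_T=Y-g_T,\qquad Q(T)=\E\xi_T^2,
\]
and write $g=\E[Y\mid X]$. The \emph{regret} of $T\in\Cand$ is $\Delta(T)=Q(T)-\min_{\Cand}Q$. Except in Proposition~\ref{prop:second}, we assume
\begin{equation}\label{eq:noise}
|g|\le1\quad\text{and}\quad \E[e^{\lambda\xi_T}\mid X_T]\le e^{\lambda^2/2}\quad\text{for all }\lambda\in\R,\ T\subseteq[d].
\end{equation}
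By Hoeffding's lemma, this holds when $|Y|\le1$. After rescaling $Y$, it also holds when $g$ is bounded and the noise is uniformly sub-Gaussian given $X$. It implies $\Delta(T)\le1$.

\subsection{From a recovery perspective}

Let $A=\{T\in\Cand:\Delta(T)=0\}$ be the family of optimal subsets, and let $\gap(P)=\min_{T\in\Cand\setminus A}\Delta(T)$. Given $\delta\in(0,1)$, the \emph{critical gap} of a selector $\bar T$ over a class $\Pc$ is
\[
\Gamma(\bar T;\Pc)=\sup\{\gap(P):P\in\Pc,\ P(\bar T\notin A)>\delta\},
\]
with $\sup\emptyset=0$. Thus $\bar T$ is optimal with probability at least $1-\delta$ under every $P\in\Pc$ whose gap exceeds $\Gamma$, and no smaller threshold has this property. If $\Delta(\bar T)\le r$ with probability at least $1-\delta$ throughout $\Pc$, then $\Gamma(\bar T;\Pc)\le r$.

\section{Conditional covariance and effective dimension}

Let $k$ be a continuous kernel on $\I^m$ with $k(u,u)\le1$, reproducing kernel Hilbert space $H$ and feature map $\phi$. As in~\cite{chen}, we assume that $k$ is characteristic, or equivalently that $H+\R$ is dense in $L^2(\mu)$ for every probability measure $\mu$~\cite{fbj}. In particular, every function on a finite set extends to an element of $H+\R$. With the linear kernel on the response, $Q(T)=\tr(\Sigma_{YY|X_T})$.

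We consider two classes of distributions satisfying~\eqref{eq:noise}:
\begin{itemize}
\item The \emph{general class} $\Pc_1$ contains those for which some $T^*\in A$ has $g_{T^*}=c+f(X_{T^*})$ with $c\in\R$ and $\|f\|_H\le1$.
\item The \emph{sparse class} $\Pc_0\subset\Pc_1$ contains those for which, in addition, $g=g_{T^*}$.
\end{itemize}
Neither class restricts the law of $X$ or requires any smoothness of $g_T$ for $T\ne T^*$.

Let $K_T$ be the kernel matrix of the sampled values of $X_T$, and let $G_T=\Pi K_T\Pi$ with $\Pi=I-\one\one^\top/n$. Define
\[
S_{T,\eps}=\tfrac1n\one\one^\top+G_T(G_T+n\eps I)^{-1},\qquad s_T(\eps)=\tr S_{T,\eps}.
\]
This is the smoothing matrix of kernel ridge regression with an intercept, and $0\preceq S_{T,\eps}\preceq I$. The CCM selector $\hat T_\eps$ is any minimizer over $\Cand$ of
\begin{equation}\label{eq:ccm}
\hat Q_\eps(T)=\frac1n\by^\top(I-S_{T,\eps})\by
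=\min_{f\in H,\,c\in\R}\ \frac1n\sum_{i=1}^n\big(y_i-f(x_{i,T})-c\big)^2+\eps\|f\|_H^2 .
\end{equation}
This is the empirical trace $\tr(\hat\Sigma^{(n)}_{YY|X_T})$ of~\cite{chen}.

Our rates are expressed through the \emph{maximum effective dimension}
\[
N(\eps)=\sup\ \tr\big[K(K+q\eps I)^{-1}\big],
\]
where the supremum is over all $q\ge1$ and all kernel matrices $K$ of $q$ points of $\I^m$, with repetitions allowed. \citet{janz} give two-sided estimates of such quantities for classes of stationary kernels. From the definition, $0<N(\eps)\le1/\eps$, the function $N$ is non-increasing, and $\eps N(\eps)$ is non-decreasing. Hence $N$ is continuous. Since $H$ is infinite-dimensional, $N(\eps)\to\infty$ as $\eps\to0$.

\section{Proposed method}

The criterion~\eqref{eq:ccm} rewards a subset for fitting noise, by an amount that can be of order $s_T(\eps)/n$. The exact amount depends on the unknown function $\var(Y\mid X_T)$, so subtracting a fixed multiple of $s_T(\eps)$ does not remove it. For $10/n\le\eps\le1$, we use instead
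\begin{equation}\label{eq:loo}
\tilde Q_\eps(T)=\frac1n\sum_{i=1}^n y_i\,\frac{y_i-(S_{T,\eps}\by)_i}{1-(S_{T,\eps})_{ii}} .
\end{equation}
Without the denominators, this is $\hat Q_\eps(T)$. Each fraction is a leave-one-out residual. Cross-validation would square it, whereas~\eqref{eq:loo} multiplies it by the response. We take this device from \citet{kss}, who used it for heteroscedastic linear models; \citet{devroye} studied a nearest-neighbor analogue. In our setting most of the regressions are misspecified, and $\tilde Q_\eps(T)$ can be far above $Q(T)$. The analysis rests on showing that it cannot fall far \emph{below} the average squared noise, however rough $g_T$ may be.

Given a finite nonempty grid $\Grid\subset[10/n,1]$, set
\[
\ell=m\log\frac{ed}{m}+\log\frac{6|\Grid|}{\delta},\qquad
\pen_\eps(T)=\frac{20\,s_T(\eps)}{n^2\eps}+\frac{12\sqrt{s_T(\eps)\,\ell}}{n},
\]
and select
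\begin{equation}\label{eq:sel}
\tilde T\in\operatorname*{argmin}_{T\in\Cand}\ \min_{\eps\in\Grid}\big\{\tilde Q_\eps(T)+\pen_\eps(T)\big\}.
\end{equation}
To state a guarantee, fix any $T^*\in A$ and define
\[
a(\eps)=\min_{f\in H}\big\{\var\big(g_{T^*}-f(X_{T^*})\big)+\eps\|f\|_H^2\big\},\qquad \eta^2=\E(g-g_{T^*})^2 .
\]
The first quantity is an approximation error and tends to zero with $\eps$. The second measures the departure from sparsity.

\begin{theorem}[Oracle Inequality]\label{thm:oracle}
There is a universal constant $C$ such that, for every $P$ satisfying~\eqref{eq:noise}, with probability at least $1-\delta$,
\[
\Delta(\tilde T)\le C\min_{\eps\in\Grid}\Big\{a\Big(\eps+\frac\ell n\Big)+\frac{s_{T^*}(\eps)}{n^2\eps}+\frac{\sqrt{s_{T^*}(\eps)\,\ell}}{n}\Big\}+C\Big(\frac\ell n+\eta\sqrt{\frac\ell n}\Big).
\]
\end{theorem}

All proofs are in the appendix. The bound involves the degrees of freedom of $T^*$ alone, and the competing subsets enter only through their number.

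For the rest of this section the grid is a single point, so that $\ell=m\log(ed/m)+\log(6/\delta)$. Let $\rho$ be the unique positive solution of
\begin{equation}\label{eq:rho}
n^2\rho^2=\ell\,N(\rho).
\end{equation}
It is within a factor of two of $\inf_\eps\{\eps+\sqrt{N(\eps)\ell}/n\}$. In the next two theorems, $\asymp$ means equality up to factors depending only on $k$ and $m$. The factors in the upper bounds are universal.

\begin{theorem}[Optimal Feature Selection Consistency]\label{thm:main}
Let $d\ge2m$ and $\delta\le1/20$, and compute $\tilde T$ with $\Grid=\{\min(1,\rho+10/n)\}$. Then, with infima over all selectors,
\begin{align}
\Gamma(\tilde T;\Pc_0)&\asymp\inf_{\bar T}\Gamma(\bar T;\Pc_0)\asymp\min\{1,\ \rho+\ell/n\},\label{eq:sparse}\\
\Gamma(\tilde T;\Pc_1)&\asymp\inf_{\bar T}\Gamma(\bar T;\Pc_1)\asymp\min\{1,\ \sqrt{\ell/n}\}.\label{eq:general}
\end{align}
\end{theorem}

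No condition on eigenvalue decay or on eigenfunctions is needed. The lower bound obtains a hard design directly from $N(\rho)$ by restricted invertibility~\cite{ss}. On that design it uses a random-sign prior, as in Ingster's theory of nonparametric testing~\cite{ingster}.

We can evaluate the original method with the same precision.

\begin{theorem}[Critical Gap of CCM]\label{thm:ccm}
Let $d\ge2m$ and $\delta\le1/20$. For every $\eps>0$,
\[
\Gamma(\hat T_\eps;\Pc_0)\asymp\min\Big\{1,\ \eps+\frac{N(\eps)}{n}+\frac\ell n\Big\}.
\]
Over $\Pc_1$, the upper bound holds with $\sqrt{\ell/n}$ added.
\end{theorem}

Thus CCM with $\eps=n^{-1/2}$ is optimal over the general class. Over the sparse class, no tuning makes it optimal.

\begin{corollary}\label{cor:strict}
For every kernel $k$ as above and all fixed $d\ge2m$ and $\delta\le1/20$, the selector of Theorem~\ref{thm:main} satisfies
\[
\Gamma(\tilde T;\Pc_0)\big/\inf_{\eps>0}\Gamma(\hat T_\eps;\Pc_0)\to0\qquad\text{as }n\to\infty .
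\]
\end{corollary}

For the usual kernels on the whole space, the regret of $\tilde T$ is also optimal in its dependence on $m$.

\begin{theorem}[Growing Subset Size]\label{thm:growing}
Let $\I=\R$, and suppose that $k(u,u)=1$ and $k(u,v)\to0$ as $\|u-v\|\to\infty$. Let $d\ge16m$ and $\delta\le1/20$, and put
\[
r_n=\min\{1,\ (\ell/n^2)^{1/3}+\ell/n\}.
\]
There are universal constants $c,C>0$ such that the selector of Theorem~\ref{thm:main} satisfies $P(\Delta(\tilde T)>Cr_n)\le\delta$ for all $P\in\Pc_0$, while every selector $\bar T$ has $P(\Delta(\bar T)\ge cr_n)>\delta$ for some $P\in\Pc_0$.
\end{theorem}

Finally, the correction keeps the original guarantee when~\eqref{eq:noise} fails.

\begin{proposition}\label{prop:second}
Fix $d$, $m$, $\delta$ and any $P$ with $\E Y^2<\infty$. If $\eps_n\to0$ and $n\eps_n\to\infty$, then $P(\hat T_{\eps_n}\in A)\to1$, and $P(\tilde T\in A)\to1$ for $\Grid=\{\eps_n\}$.
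\end{proposition}

The first conclusion is the statement of~\cite{chen}. We include a proof because the argument there bounds the estimation error by $O_p(\eps_n^{-1}n^{-1/2})$, which covers only the range $\sqrt n\,\eps_n\to\infty$.

\section{Computation and tuning}

\paragraph{Cost of the correction.}
For each subset and grid point, both $\tilde Q_\eps$ and $\pen_\eps$ are read off from the matrix inverse that defines CCM. Like the theorem of~\cite{chen}, our results concern a global minimizer over subsets. We make no claim about continuous relaxations.

\paragraph{Choice of regularization.}
The grid $\Grid=\{2^{-j}:j\ge0\}\cap[10/n,1]$ requires no knowledge of $N$, of the design, or of the norm of the regression function. It contains a point of $[\eps,2\eps]$ for each $\eps\in[10/n,1]$. By Theorem~\ref{thm:oracle}, it therefore attains the upper bounds of Theorems~\ref{thm:main} and~\ref{thm:growing} with $\ell+\log\log n$ in place of $\ell$. Such a term is familiar from adaptive testing~\cite{spokoiny}, and here it affects only the constants once $d\ge\log n$.

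\section{Examples}

\subsection{Gaussian and Laplace kernels on the whole space}

For the kernels of Theorem~\ref{thm:growing}, $q$ distant points have a kernel matrix arbitrarily close to the identity. Hence $N(\eps)\ge q/(1+q\eps)$ for every $q$, which gives $N(\eps)=1/\eps$ and $\rho=(\ell/n^2)^{1/3}$. For fixed $m$ and $\delta$, Theorem~\ref{thm:ccm} shows that the critical gap of CCM tends to zero if and only if $\eps_n\to0$, $n\eps_n\to\infty$ and $\log d=o(n)$. The two conditions of~\cite{chen} are thus exactly what uniform consistency requires of $\eps_n$.

\subsection{Sobolev kernels on the cube}

Let $\I=[0,1]$, and let $H$ be norm-equivalent to the Sobolev space of order $\beta>m/2$, as for Mat\'ern kernels. Then $N(\eps)\asymp\eps^{-m/(2\beta)}$ for $\eps\le1$, by a standard argument. Extension to a larger torus dominates $k$ by a periodic kernel with Fourier coefficients $C(1+\|j\|)^{-2\beta}$, so that $N(\eps)\le\sum_{j\in\mathbb Z^m}\min\{1,C(1+\|j\|)^{-2\beta}/\eps\}$. Conversely, interpolation by disjoint bumps on a regular grid of $q$ points gives $K\succeq cq^{1-2\beta/m}I$, and one takes $q\asymp\eps^{-m/(2\beta)}$.

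Table~\ref{tab:rates} collects the resulting rates. In the Sobolev case, $\tilde T$ achieves the exponent of nonparametric testing in white noise~\cite{ingster,cd} under every design, while CCM achieves only the exponent of estimation.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Kernel & CCM with the best $\eps$ & Minimax rate, attained by $\tilde T$\\
\midrule
Gaussian or Laplace, $\I=\R$ & $n^{-1/2}+\ell/n$ & $(\ell/n^2)^{1/3}+\ell/n$\\
Sobolev of order $\beta$, $\I=[0,1]$ & $n^{-2\beta/(2\beta+m)}+\ell/n$ & $(\ell/n^2)^{2\beta/(4\beta+m)}+\ell/n$\\
\bottomrule
\end{tabular}
\caption{Order of the critical gap over the sparse class when $\ell\le n$.}
\label{tab:rates}
\end{table}

\section{Conclusion}

We have turned the consistency theorem for conditional covariance minimization into a finite-sample statement that is sharp up to constants. For every bounded continuous characteristic kernel, the maximum effective dimension determines both the gap that CCM needs and the gap that any selector needs. Under sparsity the two differ, and a leverage correction closes the difference. Whether a tractable relaxation can achieve the same rates under further assumptions is left open.

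\appendix
\section{Appendix}

For a positive semidefinite $q\times q$ matrix $K$, write $\nu(K)=\tr[K(K+q\eps I)^{-1}]$. By Weyl's inequalities, $\nu$ is monotone in the semidefinite order, and adding a positive semidefinite matrix of rank $r$ increases it by at most $r$. Cauchy interlacing, applied to the compression of $K_T$ to $\one^\perp$, gives
\begin{equation}\label{eq:interlace}
\nu(K_T)\le s_T(\eps)\le1+\nu(K_T)\le1+N(\eps).
\end{equation}
When $T$ and $\eps$ are fixed, we write $S=S_{T,\eps}$, $M=I-S$ and $s=\tr S$. We decompose $\by=\bg+\bxi$ into the sampled values of $g_T$ and $\xi_T$, and put
\[
b=b_T(\eps)=\bg^\top M\bg,\qquad L_n(T)=\|\bxi\|^2/n .
\]
Since $0\preceq M\preceq I$, we have $\|M\bg\|^2\le b$. Each diagonal entry of $G_T$ is the squared norm of a centered feature vector, and so is at most $4$. Hence, for $10/n\le\eps\le1$,
\begin{equation}\label{eq:lev}
S_{ii}\le\frac1n+\frac{4}{n\eps}\le\frac{5}{n\eps}\le\frac12 .
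\end{equation}
With $W$ the diagonal matrix with entries $W_{ii}=S_{ii}/(1-S_{ii})\le2S_{ii}$, we have
\begin{equation}\label{eq:W}
n\tilde Q_\eps(T)=\by^\top(I+W)M\by .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:oracle}}

In this subsection all constants are universal.

\begin{lemma}\label{lem:dev}
Fix $T\in\Cand$, $\eps\in[10/n,1]$ and $t>0$. With probability at least $1-4e^{-t}$,
\[
\big|n\tilde Q_\eps(T)-nL_n(T)-b\big|\le b+\frac{20s}{n\eps}+12\sqrt{st}+22t .
\]
\end{lemma}

In the lower bound on $\tilde Q_\eps(T)$, the two occurrences of $b$ cancel. This is why no regularity of $g_T$ is needed.

\begin{proof}
Condition on the sampled values of $X_T$. The entries of $\bxi$ are then independent and centered, and they satisfy~\eqref{eq:noise}. By~\eqref{eq:lev}, $\|W\|\le1$ and $w:=\tr W^2\le20s/(n\eps)$. Since $|g_T|\le1$, we have $\|W\bg\|^2\le w$.

The matrix $F=I-(I+W)M$ has zero diagonal and off-diagonal entries $S_{ij}/(1-S_{ii})$. Thus $\|F\|_{\mathrm{HS}}^2\le4\tr S^2\le4s$ and $\|F\|\le3$. Expanding~\eqref{eq:W} gives
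\[
n\tilde Q_\eps(T)-\|\bxi\|^2-b=\bg^\top WM\bg+v^\top\bxi-\bxi^\top F\bxi,\qquad v=(2I+W)M\bg+MW\bg .
\]
The first term on the right has absolute value at most $\sqrt{wb}\le(b+w)/2$.

For the second, $\|v\|\le3\sqrt b+\sqrt w\le\sqrt{10(b+w)}$. With probability at least $1-2e^{-t}$, therefore,
\[
|v^\top\bxi|\le\sqrt{20t(b+w)}\le(b+w)/2+10t .
\]

For the third, let $\bxi'$ be an independent copy of $\bxi$, and let $z,z'$ be independent standard Gaussian vectors. Because $F$ has zero diagonal, decoupling~\cite[Theorem 6.1.1]{hdp} gives $\E e^{\lambda\bxi^\top F\bxi}\le\E e^{4\lambda\bxi^\top F\bxi'}$. We apply $\E e^{u^\top\bxi}\le\E e^{u^\top z}$ to each of the two vectors in turn. For $|\lambda|<1/12$, this yields
\[
\log\E e^{\lambda\bxi^\top F\bxi}\le\log\E e^{4\lambda z^\top Fz'}=-\tfrac12\log\det(I-16\lambda^2F^\top F)\le\frac{64s\lambda^2}{2(1-12|\lambda|)} .
\]
The Chernoff bound gives $|\bxi^\top F\bxi|\le\sqrt{128st}+12t$ with probability at least $1-2e^{-t}$. Adding the three bounds proves the lemma.
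\end{proof}

\begin{lemma}\label{lem:pop}
Fix $T\in\Cand$, $\eps>0$ and $t>0$. Each of the following holds with probability at least $1-e^{-t}$:
\begin{align}
b_{T^*}(\eps)/n&\le8a(\eps+t/n)+8t/n,\label{eq:bias}\\
\Delta(T)&\le2\big(L_n(T)-L_n(T^*)\big)+C\big(t/n+\eta\sqrt{t/n}\big).\label{eq:risk}
\end{align}
\end{lemma}

\begin{proof}
Let $f$ attain $a(\eps+t/n)$, and put $c=\E[g_{T^*}-f(X_{T^*})]$ and $Z=(g_{T^*}-f(X_{T^*})-c)^2$. Then $0\le Z\le z_0:=8+8\|f\|_H^2$, so $\E e^{Z/z_0}\le e^{2\E Z/z_0}$. Hence $\sum_iZ_i\le2n\E Z+z_0t$ with probability at least $1-e^{-t}$. Formula~\eqref{eq:ccm}, applied to $\bg$, gives $b_{T^*}(\eps)\le\sum_iZ_i+n\eps\|f\|_H^2$, and~\eqref{eq:bias} follows.

Next let $h=g_{T^*}-g_T$ and
\[
Z'=\xi_T^2-\xi_{T^*}^2=h\,(2\xi_{[d]}+2g-g_T-g_{T^*}),
\]
so that $\E Z'=\Delta(T)$. Conditioning on $X$ and using $|h|\le2$ and~\eqref{eq:noise}, we find $\E|Z'|^q\le q!\,C^q\,\E h^2$ for all integers $q\ge2$. By Bernstein's inequality~\cite[Theorem 2.10]{blm}, with probability at least $1-e^{-t}$,
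\[
\Delta(T)\le L_n(T)-L_n(T^*)+C\sqrt{t\,\E h^2/n}+Ct/n .
\]
Since $\E(g-g_T)^2=\Delta(T)+\eta^2$, we have $\E h^2\le2\Delta(T)+4\eta^2$. The square-root term is therefore at most $\Delta(T)/2+Ct/n+C\eta\sqrt{t/n}$, which proves~\eqref{eq:risk}.
\end{proof}

We apply both lemmas with $t=\ell$ to all $T\in\Cand$ and $\eps\in\Grid$. As $|\Cand|\le(ed/m)^m$, the total failure probability is at most $6|\Cand||\Grid|e^{-\ell}\le\delta$. Outside this event, Lemma~\ref{lem:dev} gives, for all $T$ and $\eps$,
\[
L_n(T)-\frac{22\ell}n\le\tilde Q_\eps(T)+\pen_\eps(T)\le L_n(T)+\frac{2b_T(\eps)}n+2\pen_\eps(T)+\frac{22\ell}n .
\]
Use the left inequality at the minimizing pair in~\eqref{eq:sel}, and the right inequality at $T^*$. For every $\eps\in\Grid$, we obtain
\[
L_n(\tilde T)-L_n(T^*)\le2b_{T^*}(\eps)/n+2\pen_\eps(T^*)+44\ell/n .
\]
Combining this with~\eqref{eq:bias} and~\eqref{eq:risk} proves the theorem.\qed

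\subsection{Proof of Theorem~\ref{thm:main}: upper bounds}\label{app:upper}

If $\rho+10/n>1$, both bounds follow from $\Delta\le1$, because $N(\rho)\le1/\rho$ and $\ell\ge1$ imply
\[
\rho\le(\ell/n^2)^{1/3}\le\sqrt{\ell/n}.
\]
Otherwise the grid point is $\eps=\rho+10/n$. On $\Pc_1$ we have $a(x)\le x$ for all $x>0$. By~\eqref{eq:rho} and~\eqref{eq:interlace}, $s_{T^*}(\eps)\le1+n^2\rho^2/\ell$, so
\[
\frac{s_{T^*}(\eps)}{n^2\eps}\le\frac1n+\rho,\qquad\frac{\sqrt{s_{T^*}(\eps)\ell}}n\le\frac\ell n+\rho .
\]
Theorem~\ref{thm:oracle} now gives $\Delta(\tilde T)\le C(\rho+\ell/n+\eta\sqrt{\ell/n})$ with probability at least $1-\delta$, where $C$ is universal. Since $\eta=0$ on $\Pc_0$ and $\eta\le1$ on $\Pc_1$, the upper bounds follow.\qed

\subsection{Proof of Theorem~\ref{thm:main}: lower bounds}

In this subsection and the next, constants may depend on $k$ and $m$. All the distributions we construct have $Y\in\{-1,1\}$. They therefore satisfy~\eqref{eq:noise} and are determined by $g$ and the law of $X$. For $u\in\{0,1\}^m$, let $\chi(u)=(-1)^{u_1+\dots+u_m}$. Let $B_1,\dots,B_{\lfloor d/m\rfloor}$ be disjoint blocks of $m$ features. Features whose law is not specified are set to zero.

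We use the restricted invertibility theorem in the following form~\cite[Theorem 2, with parameter $1/2$]{ss}. A nonzero positive semidefinite $q\times q$ matrix $\Lambda$ has a principal submatrix of size at least $\lfloor\tr\Lambda/(4\|\Lambda\|)\rfloor$ whose eigenvalues are all at least $\tr\Lambda/(4q)$.

\begin{lemma}\label{lem:points}
Suppose that $N(\eps)\ge2^{m+2}$, and let $R\le N(\eps)/8$ be a positive integer. There are distinct points $u_1,\dots,u_R\in\I^m\setminus\{0,1\}^m$ with the following properties.
\begin{enumerate}
\item[(i)] Their kernel matrix is at least $\eps R\,I$.
\item[(ii)] If $0<\theta^2\le c\min(1,\eps)$, then every function equal to $\theta\chi$ on $\{0,1\}^m$ and to $\pm\theta$ at each $u_r$ extends to a constant plus an element of the unit ball of $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H_0\subset H$ be the subspace of functions vanishing on $\{0,1\}^m$, and let $k_0$ be its kernel. Then $k-k_0$ is a positive semidefinite kernel of rank at most $2^m$. Choose $q$ points with $\nu(K)\ge3N(\eps)/4$. Their $k_0$-matrix $K_0$ has $\nu(K_0)\ge N(\eps)/2$.

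Put $\Lambda=q\eps K_0(K_0+q\eps I)^{-1}$. Then $\Lambda\preceq K_0$, $\|\Lambda\|\le q\eps$ and $\tr\Lambda=q\eps\,\nu(K_0)$. Restricted invertibility yields at least $\lfloor N(\eps)/8\rfloor$ points whose $k_0$-matrix is at least $(\eps N(\eps)/8)I\succeq\eps R\,I$. Keep $R$ of them. Nonsingularity forces them to be distinct and to lie outside $\{0,1\}^m$, and (i) follows.

For (ii), fix $h=c_0+f_0\in\R+H$ equal to $\chi$ on $\{0,1\}^m$. We add to $\theta h$ the element of $H_0$ of least norm that corrects its values at the points $u_r$. Each correction is at most $|\theta|(1+\|h\|_\infty)$ in absolute value, so this element has squared norm at most $\theta^2(1+\|h\|_\infty)^2/\eps$. Together with $\theta f_0$, it has norm at most one when $c$ is small.
\end{proof}

The next two lemmas are versions of standard testing arguments.

\begin{lemma}\label{lem:test}
Let $P_0,P_1,\dots,P_J$ be laws of the sample such that $\E_0(dP_j/dP_0)^2\le e^\kappa$ and $\KL(P_0\|P_j)\le\kappa$ for all $j\ge1$. Let $A_1,\dots,A_J\subseteq\Cand$ be such that each $T$ belongs to at most $\pi J$ of them, where $0<\pi\le1/2$. If $\delta\le1/20$ and $\kappa\le\frac18\log\frac1{\pi\delta}$, then every selector has $P_j(\bar T\notin A_j)>\delta$ for some $j$.
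\end{lemma}

\begin{proof}
Choose $j$ with $P_0(\bar T\in A_j)\le\pi$. If $\pi\le\delta$, then $e^\kappa\le\pi^{-1/4}$, and the Cauchy--Schwarz inequality gives $P_j(\bar T\in A_j)\le\pi^{3/8}<1/2$.

If $\pi>\delta$, then $e^\kappa\le\delta^{-1/4}$. Put $p=P_j(\bar T\notin A_j)$. Since $P_0(\bar T\notin A_j)\ge1/2$, data processing gives $\kappa\ge\frac12\log(1/p)-\log2$. Hence $p\ge\sqrt\delta/4>\delta$.
\end{proof}

\begin{lemma}\label{lem:mix}
Fix the law of $X$. Let $h_1,\dots,h_R$ be functions of $X$ with values in $\{-1,0,1\}$ and disjoint supports, each support having probability at most $1/R$. Let $g_0$ be a regression function that vanishes on these supports, and let $0<\theta\le1/2$. Let $P_0$ be the law of the sample when $g=g_0$. Let $\bar P$ be the average, over $\sigma\in\{-1,1\}^R$, of its laws when $g=g_0+\theta\sum_r\sigma_rh_r$. Then
\[
\max\big\{\log\E_0(d\bar P/dP_0)^2,\ \KL(P_0\|\bar P)\big\}\le\min\{n\theta^2,\ n^2\theta^4/R\}.
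\]
\end{lemma}

\begin{proof}
For fixed $\sigma$, the likelihood ratio is $\prod_i(1+\theta y_i\sum_r\sigma_rh_r(x_i))$. With $p_r=\E h_r^2\le1/R$,
\[
\E_0(d\bar P/dP_0)^2=\E_{\sigma,\sigma'}\Big(1+\theta^2\sum_rp_r\sigma_r\sigma_r'\Big)^n\le\cosh(n\theta^2/R)^R .
\]
The first bound follows from $\log\cosh x\le\min(|x|,x^2)$.

Let $n_r$ be the number of observations in the support of $h_r$, and let $Z_r=\sum_iy_ih_r(x_i)$. Under $P_0$ and given the covariates, $Z_r$ is a sum of $n_r$ independent uniform signs. Averaging over $\sigma$ gives
\[
\frac{d\bar P}{dP_0}=\prod_r\Psi_r,\qquad\Psi_r=(1-\theta^2)^{n_r/2}\cosh(Z_r\operatorname{artanh}\theta).
\]
Since $\cosh\ge1$ and $-\log(1-\theta^2)\le\theta^2+\theta^4$, we get $\KL(P_0\|\bar P)\le n\theta^2$.

If $n_r\le1$, then $\Psi_r=1$. If $n_r\ge2$, we use $\operatorname{artanh}\theta\ge\theta$, the inequality $\log\cosh x\ge x^2/2-x^4/12$, and the conditional moments $\E Z_r^2=n_r$ and $\E Z_r^4\le3n_r^2$. These give
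\[
-\E_0[\log\Psi_r\mid x_1,\dots,x_n]\le\big(n_r/2+n_r^2/4\big)\theta^4\le n_r(n_r-1)\theta^4 .
\]
Finally, $\sum_r\E\,n_r(n_r-1)\le n^2/R$.
\end{proof}

\paragraph{The sparse class.}
Suppose that we have $2R$ distinct points $u_1,\dots,u_{2R}$ outside $\{0,1\}^m$, and an amplitude $0<\theta\le1/2$ for which the extension property in Lemma~\ref{lem:points}(ii) holds. We draw $X$ from one of two regimes, each with probability $1/2$.
\begin{itemize}
\item In the first, draw a uniform sign $V$. Given $V$, the blocks $X_{B_j}$ are independent and uniform on $\{u\in\{0,1\}^m:\chi(u)=V\}$. Set $g_0=\theta V$.
\item In the second, the blocks are independent and uniform on $\{u_1,\dots,u_{2R}\}$. Set $g_0=0$.
\end{itemize}
For a block index $j$ and signs $\sigma$, take
\[
g=g_0+\theta\sum_{r=1}^R\sigma_r\big(1\{X_{B_j}=u_{2r}\}-1\{X_{B_j}=u_{2r-1}\}\big).
\]
This is a function of $X_{B_j}$, and the extension property places the distribution in $\Pc_0$.

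Consider any other $T\in\Cand$. If $T$ is not a block, it contains no whole block, so in the first regime $X_T$ is independent of $V$. If $T$ is a different block, then in the second regime $X_T$ is independent of $X_{B_j}$. In either case there is a regime in which $g$ is uniform on $\{-\theta,\theta\}$ and independent of $X_T$. Thus $\Delta(T)=\E(g-g_T)^2\ge\theta^2/2$. It follows that $A=\{B_j\}$ and that the gap is at least $\theta^2/2$.

Apply Lemmas~\ref{lem:test} and~\ref{lem:mix} with $A_j=\{B_j\}$ and $\pi=1/\lfloor d/m\rfloor$, for which $\log\frac1{\pi\delta}\ge c\ell$. If the error probability exceeds $\delta$ under a mixture, it does so under one of its components. Hence, for a small $c_1>0$, every selector satisfies
\begin{equation}\label{eq:lb}
\Gamma(\bar T;\Pc_0)\ge\theta^2/2\qquad\text{whenever}\qquad\min\{n\theta^2,\ n^2\theta^4/R\}\le c_1\ell .
\end{equation}

We use~\eqref{eq:lb} twice. First take $R=1$ and two fixed points outside $\{0,1\}^m$. The extension property holds for all small $\theta$, since $H+\R$ interpolates on finite sets. The choice $\theta^2=c\min(1,\ell/n)$ gives
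\begin{equation}\label{eq:param}
\Gamma(\bar T;\Pc_0)\ge c\min(1,\ell/n).
\end{equation}
If $N(\rho)<2^{m+4}$, then $\rho\le C\ell/n$ by~\eqref{eq:rho}, and~\eqref{eq:param} suffices. Otherwise let $R=\lfloor N(\rho)/16\rfloor\ge N(\rho)/32$, and take $2R$ points from Lemma~\ref{lem:points} with $\eps=\rho$. For $\theta^2=c\min(1,\rho)$, equation~\eqref{eq:rho} gives $n^2\theta^4/R\le32c^2\ell$. Thus~\eqref{eq:lb} applies when $c$ is small. Together with~\eqref{eq:param}, this proves the lower bound in~\eqref{eq:sparse}.

\paragraph{The general class.}
Fix $j\in[d]$ and $0<\theta\le1/4$. Let $V,Z_1,\dots,Z_d$ be independent Bernoulli variables, all of mean $1/2$ except that $\E Z_j=1/2+\theta$. Set $X_l=VZ_l$ for $l\in[d]$, and let $\E[Y\mid V,Z]=\alpha V$ for a constant $\alpha\in(0,1]$. With $q_T=P(Z_T=0)=2^{-|T|}(1-2\theta\,1\{j\in T\})$, Bayes' rule gives
\[
g_T=\alpha-\frac{\alpha}{1+q_T}1\{X_T=0\},\qquad Q(T)=1-\frac{\alpha^2}2+\frac{\alpha^2q_T}{2(1+q_T)} .
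\]
For small $\alpha$ the distribution lies in $\Pc_1$. Its optimal family is $A_j=\{T:|T|=m,\ j\in T\}$, and its gap is at least $c\theta$.

Let $P_j$ be the law of the sample, and let $P_0$ be its law when $\theta=0$. By data processing, both divergences in Lemma~\ref{lem:test} are bounded by those for $n$ direct observations of $Z_j$. We may therefore take $\kappa=4n\theta^2$. Applying the lemma with $\pi=m/d$ and $\theta=c\min(1,\sqrt{\ell/n})$ proves the lower bound in~\eqref{eq:general}.\qed

\subsection{Proof of Theorem~\ref{thm:ccm} and Corollary~\ref{cor:strict}}

\paragraph{Upper bound.}
Fix $T$ and condition on the sampled values of $X_T$. We have
\[
n\hat Q_\eps(T)-nL_n(T)=b+2\bxi^\top M\bg-\bxi^\top S\bxi .
\]
With probability at least $1-2e^{-\ell}$, $|2\bxi^\top M\bg|\le2\sqrt{2\ell b}\le b+2\ell$. For a standard Gaussian vector $z$,
\[
\E e^{\bxi^\top S\bxi/4}=\E e^{z^\top S^{1/2}\bxi/\sqrt2}\le\E e^{z^\top Sz/4}=\det(I-S/2)^{-1/2}\le e^{s/2}.
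\]
So $\bxi^\top S\bxi\le2s+4\ell$ with probability at least $1-e^{-\ell}$. On these events,~\eqref{eq:interlace} gives
\[
-2-2N(\eps)-6\ell\le n\hat Q_\eps(T)-nL_n(T)\le2b_T(\eps)+2\ell .
\]
Take a union bound over $\Cand$, including the events of Lemma~\ref{lem:pop}, and compare $\hat T_\eps$ with $T^*$ as before. On $\Pc_1$, with probability at least $1-\delta$,
\[
\Delta(\hat T_\eps)\le C\big(\eps+N(\eps)/n+\ell/n+\eta\sqrt{\ell/n}\big)
\]
with $C$ universal. This proves both upper bounds.

For the lower bound, the term $\ell/n$ comes from~\eqref{eq:param}. We treat the other two terms in turn.

\paragraph{The term $N(\eps)/n$.}
Let $R=\min\{n,\lfloor N(\eps)/8\rfloor\}$. If $R<160\cdot2^m$, then $\min(1,N(\eps)/n)\le C/n$, and~\eqref{eq:param} suffices. Otherwise let $X_{B_1}$ be uniform on $\{0,1\}^m$. Independently, let $X_{B_2}$ be uniform on the $R$ points of Lemma~\ref{lem:points}. Take $g=\theta\chi(X_{B_1})$ with $\theta^2=cR/n$, where $c\le1/160$ is small enough that $P\in\Pc_0$. Then $A=\{B_1\}$, the gap is $\theta^2$, and $n\hat Q_\eps(T)=n-\by^\top S_{T,\eps}\by$.

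Let $n_r$ count the observations with $X_{B_2}=u_r$. Since $\E\sum_rn_r^2\le2n^2/R$, we have $\sum_rn_r^2\le4n^2/R$ with probability at least $1/2$. On this event,~\eqref{eq:interlace}, Lemma~\ref{lem:points}(i) and the Cauchy--Schwarz inequality give
\[
s_{B_2}(\eps)\ge\sum_r\frac{Rn_r}{Rn_r+n}\ge\frac{R^2n^2}{R^2\sum_rn_r^2+Rn^2}\ge\frac R5 .
\]
Given the sampled values of $X_{B_2}$, the responses are independent uniform signs. Hence $\by^\top S_{B_2,\eps}\by$ has conditional mean $s_{B_2}(\eps)$ and conditional variance at most $2s_{B_2}(\eps)$. By Chebyshev's inequality, it is at least $R/10$ with overall probability at least $1/4$.

On the other hand, $S_{B_1,\eps}$ has rank at most $2^m$, since its range consists of vectors that are constant on observations sharing a value of $X_{B_1}$. Therefore
\[
\E\,\by^\top S_{B_1,\eps}\by\le n\theta^2+2^m\le R/80,
\]
and this quadratic form reaches $R/10$ with probability at most $1/8$. With probability at least $1/8>\delta$, then, $\hat Q_\eps(B_2)<\hat Q_\eps(B_1)$. Thus $\Gamma(\hat T_\eps;\Pc_0)\ge cR/n$.

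\paragraph{The term $\eps$.}
Let $D=\|\phi(\one)-\phi(0)\|_H$, which is positive because $k$ is characteristic. By continuity, fix $\tau\in(0,1]$ such that $\|\phi(\tau u)-\phi(0)\|_H\le D/80$ for all $u\in\{0,1\}^m$. Let $p=\min\{\eps,1/(2m+4)\}$. The law of $(X_{B_1},X_{B_2})$ puts mass $p$ on each of
\[
(\tau\one,\one),\qquad(\tau\one,0),\qquad(\tau(\one-e_j),0)\quad(1\le j\le m),
\]
and the remaining mass on $(0,0)$. Take $g=\alpha1\{X_{B_1}=\tau\one\}$, with a constant $\alpha>0$ small enough that $P\in\Pc_0$. Any other $T\in\Cand$ omits some coordinate $j$ of $B_1$, and so cannot distinguish $(\tau\one,0)$ from $(\tau(\one-e_j),0)$. Hence $A=\{B_1\}$, and the gap is at least $\alpha^2p/2$.

For $i=1,2$, let $\psi_i=\phi(X_{B_i})-\phi(0)$ and $\gamma_i=\operatorname{cov}(Y,\psi_i)\in H$. Let $\hat\gamma_i$ be the empirical version of $\gamma_i$, and let $\hat\Sigma_i$ be the empirical covariance operator of $\psi_i$. Solving~\eqref{eq:ccm} gives
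\[
\hat Q_\eps(B_i)=\|\Pi\by\|^2/n-\langle\hat\gamma_i,(\hat\Sigma_i+\eps I)^{-1}\hat\gamma_i\rangle_H .
\]
Since $\E g=2\alpha p$ and $\E|g-\E g|\le4\alpha p$, we have
\[
\|\gamma_1\|_H\le\alpha pD/20,\qquad\|\gamma_2\|_H=\alpha p(1-2p)D\ge\alpha pD/2 .
\]
As $|Y|=1$ and $\E\|\psi_i\|_H^2\le Cp$, we also have $\E\|\hat\gamma_i-\gamma_i\|_H^2\le Cp/n$.

By Chebyshev's inequality, the following hold together with probability at least $1-C_1/(np)$: both errors $\|\hat\gamma_i-\gamma_i\|_H$ are at most $\alpha pD/20$, and at most $2np$ observations have $\psi_2\ne0$. On this event, $\|\hat\gamma_2\|_H>3\|\hat\gamma_1\|_H$ and $\|\hat\Sigma_2\|\le8p\le8\eps$. Consequently
\[
\hat Q_\eps(B_1)-\hat Q_\eps(B_2)\ge\frac{\|\hat\gamma_2\|_H^2}{9\eps}-\frac{\|\hat\gamma_1\|_H^2}{\eps}>0 .
\]
If $np\ge2C_1$, then CCM errs with probability at least $1/2$, so $\Gamma(\hat T_\eps;\Pc_0)\ge c\min(1,\eps)$. If $np<2C_1$, the same bound follows from~\eqref{eq:param}. This completes the proof of Theorem~\ref{thm:ccm}.

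\paragraph{The corollary.}
Let $\rho_0$ solve $n\rho_0=N(\rho_0)$. By monotonicity, $\eps+N(\eps)/n\ge\rho_0$ for every $\eps$. Moreover $\rho_0\le n^{-1/2}$, so $\inf_\eps\Gamma(\hat T_\eps;\Pc_0)\ge c\rho_0$ and $n\rho_0=N(\rho_0)\to\infty$. Put $x=(\ell/(n\rho_0))^{1/3}$, which tends to zero. Once $x\le1$,
\[
\ell N(x\rho_0)\le\ell N(\rho_0)/x=n^2(x\rho_0)^2,
\]
so that $\rho\le x\rho_0$. Hence $\rho+\ell/n\le(x+x^3)\rho_0=o(\rho_0)$.\qed

\subsection{Proof of Theorem~\ref{thm:growing}}

Constants are again universal. The upper bound was proved in Section~\ref{app:upper}.

For the lower bound, let $0<\theta\le1/2$ and $R=\lfloor1/(2\theta^2)\rfloor\ge1/(4\theta^2)$. Let $V$ be uniform on $[R]$. Independently, let $Z_1,\dots,Z_d$ be independent Bernoulli variables of mean $1/(2m)$, and set $X_l=\tau(2V+Z_l)$. For an $m$-subset $U$ and signs $\sigma$, take
\[
g=\theta\sum_{r=1}^R\sigma_r1\{V=r,\ Z_U=0\},
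\]
which is a function of $X_U$. For large $\tau$, the kernel matrix of the $2^mR$ possible values of $X_U$ is at least $I/2$. Then $g$ has an interpolant in $H$ of squared norm at most $2R\theta^2\le1$, so $P\in\Pc_0$.

Let $A_U=\{T\in\Cand:|T\cap U|\ge m/2\}$, and suppose that $T\notin A_U$. The event $\{Z_U=0\}$ has probability at least $1/2$. The event that $Z_U$ has exactly one nonzero entry, located outside $T$, has probability at least $\frac m2\cdot\frac1{2m}\cdot\frac12=\frac18$. Both events are independent of $V$ and imply $Z_{T\cap U}=0$. For each value of $V$, the values of $g$ on the two events differ by $\theta$. Therefore
\[
\Delta(T)\ge\E\var(g\mid V,Z_T)=\E\var(g\mid V,Z_{T\cap U})\ge\theta^2/16 .
\]

For fixed $T$, a union bound over the $\lceil m/2\rceil$-subsets of $T$ shows that the fraction of sets $U$ with $T\in A_U$ is at most $2^m(m/d)^{m/2}$. Since $d\ge16m$, this is at most $\pi:=(m/d)^{m/4}\le1/2$, and $\log\frac1{\pi\delta}\ge c\ell$. By Lemma~\ref{lem:mix} with $g_0=0$, we may take $\kappa=\min\{n\theta^2,4n^2\theta^6\}$ in Lemma~\ref{lem:test}. The hypothesis of that lemma holds for $\theta^2=cr_n$ with $c$ small, which proves the claim.\qed

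\subsection{Proof of Proposition~\ref{prop:second}}

Fix $T\in\Cand$, and take $n$ large enough that $10/n\le\eps_n\le1$. By~\eqref{eq:ccm} and the density of $H+\R$,
\[
\E b/n\le\inf_{f\in H}\big\{\var\big(g_T-f(X_T)\big)+\eps_n\|f\|_H^2\big\}\to0 .
\]
Conditioning on the sampled values of $X_T$ and using~\eqref{eq:lev}, we get $\E\,\bxi^\top S\bxi/n\le5Q(T)/(n\eps_n)\to0$. The law of large numbers then gives $\bxi^\top M\bxi/n\to Q(T)$ in probability. Since $v\mapsto(v^\top Mv)^{1/2}$ is a seminorm,
\[
\big|\hat Q_{\eps_n}(T)^{1/2}-(\bxi^\top M\bxi/n)^{1/2}\big|\le(b/n)^{1/2},
\]
and so $\hat Q_{\eps_n}(T)\to Q(T)$ in probability.

By~\eqref{eq:lev} and~\eqref{eq:W}, $|\tilde Q_{\eps_n}(T)-\hat Q_{\eps_n}(T)|\le\frac{10}{n\eps_n}\|\by\|^2/n\to0$ in probability. The penalty tends to zero because $s\le1+1/\eps_n$. Both criteria thus converge to $Q$ on the finite set $\Cand$, so their minimizers lie in $A$ with probability tending to one.\qed

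\end{document}
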